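\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
A sandbox lets an unverified controller drive a stochastic plant for $H$ steps. It replaces some inputs by those of a safety advisor, so that the probability of failure is at most $\rho$ whatever the controller does. In general it must then reject inputs even of controllers that are already safe. We determine how many. The model is known, the advisor is optimal, and $\rho\le1/2$. Rejections are averaged over the safe runs of an unknown, time-varying state-feedback controller.

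Suppose that the plant, conditioned on safety, mixes in $\tau$ steps under every state feedback. For any given $K$, we construct a supervisor that rejects $O(\tau^3(K+\sqrt H)\log^4H)$ inputs of every such controller that could be made safe with $K$ rejections if it were known. Under a one-step minorization with constant $\alpha$, the worst-case number of rejections for safe controllers is $\Theta(\sqrt{H\log(\alpha H)/\alpha})$ for large $\alpha H$. If we assume only that the advisor spreads the state over all reachable states, it is $H/(\log H)^{\Theta(1)}$. With no assumption on the plant, or with one bit of controller memory, it is $\Theta(H)$.
\end{abstract}

\title[The Price of Sandboxing]{The Price of Sandboxing State-Feedback Controllers in Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Learned and third-party controllers are often too complex to verify. The Safe-visor architecture of Zhong, Zamani and Caccamo \cite{ZZC} runs such a controller in a sandbox. At each time a \emph{Supervisor} either accepts the proposed input or replaces it by the input of a \emph{Safety Advisor}. The probability of leaving a safe set within $H$ steps must not exceed a tolerance $\rho$. The controller is a time-varying state feedback, and its action at a state becomes known only when that state is visited.

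Safety alone is easy to obtain, since the Supervisor can reject everything. The value of a sandbox lies in what it accepts. In the two experiments of \cite{ZZC}, about $19\%$ and $8.5\%$ of the inputs are accepted. Some rejections are needed because the controller is dangerous. Others are needed only because the Supervisor does not know the controller. Rejections of the second kind cannot be avoided altogether, since no safe shield leaves every safe controller unchanged on every model \cite{HMACJ}. We ask how many of them there must be.

There are two obstacles. First, a safe controller respects $\rho$ only on average over all runs, while the Supervisor sees one run. If that run uses up the tolerance early, the Supervisor cannot tell whether the other runs compensate for it. Second, a rejection can increase the risk. It moves the plant to states that the controller might never have visited, and a safe controller may behave arbitrarily there.

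Our main result, Theorem \ref{thm:mix}, overcomes both obstacles when the plant forgets its past under every state feedback. Given a number $K$, one Supervisor serves all state-feedback controllers that could be repaired with $K$ rejections if they were known. For a fixed mixing time, it makes $K+\sqrt H$ rejections up to logarithmic factors. It works in a single run and never queries the controller at another state. It also meets the tolerance $\rho$ exactly against all controllers, including those with memory.

For safe state-feedback controllers we find three regimes, shown in Table \ref{tab}. In the mixing and covering regimes the acceptance rate tends to one, at polynomial and at logarithmic speed respectively. In general it does not tend to one.

\begin{table}[ht]
\caption{Rejections for safe state-feedback controllers, up to constants and for large $H$. The classes are those of Definition \ref{def:classes}. Lower bounds hold for some plant in the class.}\label{tab}
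\begin{tabular}{|l|c|c|}
\hline
Class of plants & Lower bound & Upper bound\\
\hline
$\tau$-mixing & $\sqrt{\tau H\ln(H/\tau)}$ & $\tau^3\sqrt H\,(\ln H)^4$\\
\quad special case: $\alpha$-regenerative & $\sqrt{H\ln(\alpha H)/\alpha}$ & $\sqrt{H\ln(\alpha H)/\alpha}$\\
\hline
covering & $H/(\ln H)^{3/2}$ & $H/(\ln H)^{1/11}$\\
\hline
all plants & $H$ & $H$\\
\hline
\end{tabular}
\end{table}

\subsection*{Related Work}

The Simplex architecture \cite{Sha} and classical shields \cite{ABE} enforce sure safety. In that setting a shield can be safe and leave every safe controller untouched. The Safe-visor architecture \cite{ZZC} treats probabilistic safety. It was extended to automaton specifications and abstraction errors in \cite{ZLCZC}, and to stochastic games in \cite{ZCZC}. To our knowledge, none of these papers bounds the number of rejections. We do not use the safety theorem of \cite{ZZC}, for the reason given in Remark \ref{rem:hb}.

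The closest work is that of Heck et al.\ \cite{HMACJ}. They prove the impossibility result mentioned above, and they construct safe shields that become more permissive as executions are logged. Proposition \ref{prop:linear}(a) stretches their example over time. Measuring an input by its loss against the optimal safety value is an established idea \cite{JKJSB,WBC,HMACJ}, and our cost is a logarithmic version of this loss. In \cite{HBG} the state is augmented with a risk budget and the agent is trained on the augmented model. Here the controller is given and does not cooperate.

Once inputs have costs, the problem resembles online resource allocation \cite{BLM}. There, however, the requests do not react to the decisions. Mixing under all policies is a standard assumption for online Markov decision processes \cite{EKM}. Theorem \ref{thm:reg} uses Nummelin splitting \cite{Num} in the retrospective form of \cite{MTY}. The matching lower bound uses a two-point argument in the style of Brown and Low \cite{BL}.

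The logarithmic regime is related to the work of Feige, Koren and Tennenholtz \cite{FKT} on competing with stateful policies. We adapt their random choice of a time scale, their threshold search and their hidden-arm lower bound. In our setting the reference trajectory is random, the costs are unbounded and the budget is exact. The multiscale noise in that lower bound follows ideas from \cite{DDKP,DNPR}.

Section \ref{sec:problem} states the problem. Section \ref{sec:design} presents the Supervisors and their guarantees. Section \ref{sec:case} treats a class of Gaussian systems and gives the lower bounds. Section \ref{sec:conclusion} concludes, and the proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}
All spaces are Borel spaces, and all maps and kernels are Borel measurable. Distances between laws are total variation distances, $\sup_B|P(B)-P'(B)|$. We use Hoeffding's lemma \cite{Hoe}: if $Z$ takes values in an interval of length $B$, then $\E e^{sZ}\le e^{s\E Z+s^2B^2/8}$ for all real $s$.

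\subsection{Notations}
We write $\overline{a,b}$ for the set of integers from $a$ to $b$, and $\one$ for an indicator. For measures, $\xi\le\zeta$ means $\xi(B)\le\zeta(B)$ for all $B$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

\subsection{Model Description and Problem Formulation}
The \emph{plant} is a controlled Markov process with input set $U$, kernel $T(dy|x,u)$ and safe set $\A$. The unsafe states are merged into an absorbing sink. We fix an initial state $x_0\in\A$, a horizon $H\ge3$ and a tolerance $\rho\in(0,1/2]$. The event that $x_t\in\A$ for all $t\in\overline{0,H}$ is denoted by $\Safe$.

The optimal safety probabilities are given by $W_H=\one_\A$ and
\[
q_t(x,u)=\int W_{t+1}(y)\,T(dy|x,u),\qquad W_t(x)=\max_{u\in U}q_t(x,u).
\]
They satisfy $W_t\le W_{t+1}$. We assume throughout that the maximum is attained by a given measurable policy $\mu_t(x)$, the Safety Advisor, and that $W_0(x_0)>1-\rho$. Such a policy exists if $U$ is finite. The plant may be continuous, or it may be the finite abstraction used in \cite{ZZC}. Our statements concern the model on which $W$ is computed, and we do not treat abstraction errors.

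\begin{definition}[Controllers and Supervisors]
At each time $t\in\overline{0,H-1}$ a \emph{controller} proposes an input $v_t$, using the whole history and private randomness. It is a \emph{Markov controller} if, given the past, $v_t$ is drawn from a kernel $\pi_t(\cdot|x_t)$. A \emph{Supervisor} observes the states and proposals so far, and may use its own randomness. It either accepts, so that $u_t=v_t$, or rejects, so that $u_t=\mu_t(x_t)$. It is \emph{sound} if $\PP(\Safe)\ge1-\rho$ for every controller.
\end{definition}

Markov controllers include the controllers $u_{uc}(x,t)$ of \cite{ZZC}. No regularity in $x$ or $t$ is assumed. Let $N$ be the number of rejections. We measure interference by
\[
R=\E[N\mid\Safe],
\]
so that $1-R/H$ is the mean acceptance rate of the safe runs.

\begin{definition}[Safe and repairable controllers]
A controller is \emph{safe} if $\PP(\Safe)\ge1-\rho$ when all its inputs are accepted. It is \emph{$K$-repairable} if some Supervisor achieves $\PP(\Safe)\ge1-\rho$ and $R\le K$ with it. That Supervisor may be tailored to the controller and need not be sound.
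\end{definition}

Safe controllers are $0$-repairable. We seek one sound Supervisor for which $R$ is small for all safe, or all $K$-repairable, Markov controllers.

\section{Design of Safe-visor}\label{sec:design}

We first turn the safety requirement into a budget that can be checked along one run. We then design rules that rarely exhaust this budget.

\subsection{Safety Advisor}
Let $\A_t=\{x:W_t(x)>0\}$. A run with $x_t\notin\A_t$ fails almost surely, so Supervisors need to be described only on these sets. Define the \emph{budget} and, for $x\in\A_t$, the \emph{cost} of an input by
\[
\Delta=\ln\frac{W_0(x_0)}{1-\rho}\in(0,\ln2],\qquad
c_t(x,u)=\ln\frac{W_t(x)}{q_t(x,u)}\in[0,\infty].
\]
The advisor's input costs nothing. Let $S_t=\sum_{r<t}c_r(x_r,u_r)$ and $S=S_H$. The \emph{conditioned plant} is the Doob transform
\[
\tT_t(dy|x,u)=\frac{W_{t+1}(y)\,T(dy|x,u)}{q_t(x,u)}.
\]
If $q_t(x,u)=0$, we use the kernel $\tT_t(\cdot|x,\mu_t(x))$ instead. Thus $\tT_t$ is the law of the next state given that the advisor would complete the run safely from there. We write $\tP$ and $\tE$ when the same controller and Supervisor act on the conditioned plant.

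A \emph{rule} is a Supervisor that is not necessarily sound. Its \emph{guarded version} follows it until it is about to accept an input that would raise the accumulated cost above $\Delta$. The guarded version rejects that input and all later ones.

\begin{lemma}\label{lem:basic}
The following statements hold for every controller and every rule.
\begin{enumerate}
\item[(a)] $\E[F\one_{\Safe}]=W_0(x_0)\,\tE[Fe^{-S}]$ for every nonnegative function $F$ of the run.
\item[(b)] If $\PP(\Safe)\ge1-\rho$, then $\tE e^{-S-Y}\ge\exp(-\Delta-\E[Y\mid\Safe])$ for every bounded function $Y$ of the run.
\item[(c)] The guarded version is sound. It satisfies $R\le2\,\tE N+2H\,\tP(S>\Delta)$, where the right side refers to the unguarded rule.
\end{enumerate}
\end{lemma}

By (a), a controller is safe exactly when $\tE e^{-S}\ge e^{-\Delta}$ without supervision. By Jensen's inequality, $\tE S\le\Delta$ is sufficient.

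The guard alone can reject far too much. Consider the \emph{one-state plant}, which has one safe state, has $U=[0,1]$, and fails with probability $1-e^{-u}$ at each step. Here $c_t(x,u)=u$. Let a controller propose $\Delta$ or $0$ with equal probabilities at time $0$, and $\Delta/(2H)$ afterwards. It is safe, but accepting until the guard intervenes gives $R\ge(H-1)/4$.

\begin{remark}\label{rem:hb}
The test in \cite[Definition 3.3]{ZZC} records only the probabilities of immediate failure along the past. Accepting whenever it passes is not sound in general, so \cite[Theorem 3.4]{ZZC} fails as stated. Take two safe states $g$ and $d$, where $d$ leads surely to the sink. At $g$, one input stays at $g$. Another moves to $d$ with probability $\rho$ and otherwise stays. The second input passes the test at every visit to $g$, and repeating it fails with probability $1-(1-\rho)^{H-1}$. The cost $c_t$ accounts for such delayed failures.
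\end{remark}

The next conditions involve only the plant and the advisor. They are used to bound rejections and are not needed for soundness.

\begin{definition}\label{def:classes}
Let $\tau\ge1$ be an integer and let $\alpha,\kappa\in(0,1]$. All laws below refer to the conditioned plant.
\begin{enumerate}
\item[(a)] The plant is \emph{$\tau$-mixing} if, for every Markov controller, $t\le H-\tau$ and $x,x'\in\A_t$, the unsupervised laws of $x_{t+\tau}$ from $x_t=x$ and from $x_t=x'$ are within distance $1/2$.
\item[(b)] It is \emph{$\alpha$-regenerative} if there are probability measures $\nu_t$ such that $\tT_t(\cdot|x,u)\ge\alpha\nu_t$ for all $t$, $x\in\A_t$ and $u$.
\item[(c)] It is \emph{$(\tau,\kappa)$-covering} if, for every $t\le H-\tau$ and $x\in\A_t$, the law of $x_{t+\tau}$ from $x_t=x$ under the advisor is at least $\kappa\,\tT_{t+\tau-1}(\cdot|y,u)$ for all $y\in\A_{t+\tau-1}$ and $u$.
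\end{enumerate}
\end{definition}

An $\alpha$-regenerative plant is $\lceil1/\alpha\rceil$-mixing. A finite plant is covering if the advisor leads from every state of $\A_t$ to every state of $\A_{t+\tau}$ with conditioned probability at least $\kappa$.

\subsection{Supervisor}
Our main rule starts with a low threshold on the cost and raises it after a quota of alarms. Each alarm saves risk, and these savings later absorb the random fluctuations of the total cost. After an alarm, control is returned at a random time and under a stricter threshold. This limits what the controller can spend in the unfamiliar states created by the rejection.

\begin{definition}[Probation rule]\label{def:prob}
Given $\tau$ and $K\ge0$, put
\[
\ell=2\tau\lceil\log_2H\rceil,\qquad \Lambda=\sqrt{\ell H\ln H},\qquad Q=\lceil16\ell K+32\Lambda\rceil.
\]
Divide time into blocks of $\ell$ steps, and reject throughout a final incomplete block. Keep a threshold $b$, initially $\Delta/H$. Each block has one of three modes, and the first block is trusted.
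\begin{itemize}
\item \emph{Trusted.} Accept until a proposal costs more than $b$. If this happens, raise an alarm and reject that proposal and the rest of the block.
\item \emph{Rest.} Reject every proposal.
\item \emph{Trial.} Accept exactly the proposals that cost at most $b/(4\ell)$. Raise one alarm if there is a rejection in the second half of the block.
\end{itemize}
A block with an alarm is followed by a rest block. A trusted or trial block without an alarm is followed by a trusted block. A rest block is followed by a trial block with probability $1/(4\ell)$, and otherwise by another rest block.

After every $Q$-th alarm, double $b$ at the end of the block. Once $b>8\Delta/Q$, \emph{halt}, that is, reject all remaining proposals.
\end{definition}

\begin{theorem}\label{thm:mix}
Let the plant be $\tau$-mixing and let $K\ge0$. The guarded probation rule is sound, and for every $K$-repairable Markov controller it satisfies
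\[
R\le C\,\tau^3(\ln H)^4\,\bigl(K+\sqrt H\bigr).
\]
\end{theorem}

Apart from $\tau$, the bound does not depend on the plant, and it does not depend on $\rho$. Section \ref{sec:lower} shows that both terms $K$ and $\sqrt H$ are needed, and that $K$ must be chosen in advance.

On regenerative plants a simpler rule attains the exact order. After each transition it declares a \emph{renewal} with probability $\alpha\,\frac{d\nu_t}{d\tT_t(\cdot|x_t,u_t)}(x_{t+1})$. Under $\tP$, given the past and $u_t$, a renewal has probability $\alpha$, and given a renewal $x_{t+1}$ has law $\nu_t$.

\begin{definition}[Renewal rule]
Put $n=\alpha H$, $s=\sqrt{n\ln n}/\Delta$ and $p=\sqrt{(\ln n)/n}$. At time $0$ and after each renewal, set the mode to \emph{off} with probability $p$ and to \emph{on} otherwise. When off, reject. When on, accept with probability $e^{-(s+1)c_t(x_t,v_t)}$, and otherwise reject and switch off.
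\end{definition}

\begin{theorem}\label{thm:reg}
Let the plant be $\alpha$-regenerative and let $\alpha H\ge3$. The guarded renewal rule is sound, and for every safe Markov controller it satisfies
\[
R\le6\sqrt{H\ln(\alpha H)/\alpha}.
\]
\end{theorem}

On a covering plant the controller may store information in the state for the whole run, so its total cost need not concentrate. The acceptance rate can still be made to tend to one. The Supervisor uses the advisor to restart the controller until it finds a cheap trajectory.

\begin{theorem}\label{thm:cover}
For all $\tau$ and $\kappa$ there is $H_0$ such that the following holds. If the plant is $(\tau,\kappa)$-covering and $H\ge H_0$, then some sound Supervisor satisfies $R\le CH/(\ln H)^{1/11}$ for every safe Markov controller.
\end{theorem}

On a finite model, each of the three Supervisors computes one inner product $q_t(x_t,v_t)$ per step and performs a constant number of further operations. This is the same order of work as for the Supervisor in \cite{ZZC}.

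\section{Case Study}\label{sec:case}

The examples in this section are analytic. The constants in Theorems \ref{thm:mix} and \ref{thm:cover} are large, and we claim no numerical improvement on the experiments of \cite{ZZC}.

\subsection{Stable Systems with Gaussian Noise}
Mixing can be verified on the original plant. The following class contains stable linear systems with bounded inputs whose system matrix is a contraction.

\begin{proposition}\label{prop:gauss}
Let $x_{t+1}=f(x_t,u_t)+w_t$ in $\mathbb{R}^d$, where the $w_t$ are independent standard Gaussian vectors and $|f(x,u)|\le\gamma|x|+M$ with $0<\gamma<1$. Let $x_0=0$ and $\A=\{|x|\le r_0\}$, and let the standing assumptions of Section \ref{sec:problem} hold. There is $C_0=C_0(d,\gamma,M)$ such that, if $r_0\ge C_0$, the plant is $\tau$-mixing for some $\tau\le C_0\ln r_0$.
\end{proposition}

The mixing time is thus logarithmic in the size of the safe set, and independent of $H$ and $\rho$. By Theorem \ref{thm:mix}, one sound Supervisor accepts all but a fraction $O((\ln r_0)^3(\ln H)^4/\sqrt H)$ of the inputs of every safe Markov controller, on average over safe runs. The constant depends on $d$, $\gamma$ and $M$.

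\subsection{Worst-Case Plants}\label{sec:lower}
The plants below do not depend on $H$ or $\rho$. The statements hold for every $\rho\in(0,1/2]$ and allow randomized Supervisors.

\begin{theorem}\label{thm:lowreg}
For every $\alpha\in(0,1]$ there is an $\alpha$-regenerative plant such that, if $\alpha H\ge C$, every sound Supervisor has $R\ge c\sqrt{H\ln(\alpha H)/\alpha}$ for some safe deterministic Markov controller.
\end{theorem}

Taking $\alpha=1/\tau$ gives the first lower bound in Table \ref{tab}.

\begin{theorem}\label{thm:lowcover}
There are a plant with nine safe states and an optimal advisor, which together are $(2,1/8)$-covering, such that the following holds. If $H\ge C$, every sound Supervisor has $R\ge cH/(\ln H)^{3/2}$ for some safe deterministic Markov controller.
\end{theorem}

\begin{proposition}\label{prop:linear}
\mbox{}
\begin{enumerate}
\item[(a)] On some plant with three safe states, every sound Supervisor has $R\ge(H-1)/8$ for some safe deterministic Markov controller.
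\item[(b)] On the one-state plant, every sound Supervisor has $R\ge H/8$ for some safe controller that remembers one private random bit.
\item[(c)] Let $1\le K\le H/2$ be an integer. On the one-state plant, every sound Supervisor has either $R\ge K/4$ for some safe Markov controller, or $R\ge H/8$ for some $K$-repairable Markov controller.
\end{enumerate}
\end{proposition}

\section{Conclusion and Future Work}\label{sec:conclusion}

An exact probabilistic safety guarantee is compatible with accepting almost all inputs of every safe state-feedback controller, provided that the plant mixes or the advisor covers it. For a fixed mixing time and a given repair level $K$, not knowing the controller costs only logarithmic factors and an additive term of order $\sqrt H$.

We have not determined the best powers of $\tau$ and $\ln H$ in Theorem \ref{thm:mix}, or the exponent between $1/11$ and $3/2$ for covering plants. Suboptimal advisors, abstraction errors and partial observation also remain to be treated.

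\section{Appendix: Proofs}

The \emph{free run} of a controller is its run on the conditioned plant with every input accepted.

\subsection{Proof of Lemma \ref{lem:basic}}
For $x\in\A_t$ and every $u$,
\begin{equation}\label{eq:doob}
W_{t+1}(y)\,T(dy|x,u)=W_t(x)\,e^{-c_t(x,u)}\,\tT_t(dy|x,u).
\end{equation}
For $x\notin\A_t$ the left side vanishes. Induction on $t$ gives $\E[FW_t(x_t)]=W_0(x_0)\tE[Fe^{-S_t}]$ for every nonnegative function $F$ of the run up to $x_t$, including all internal randomness. The case $t=H$ is (a).

By (a), $\tE e^{-S-Y}=\PP(\Safe)\,\E[e^{-Y}\mid\Safe]/W_0(x_0)$. Jensen's inequality gives (b).

The guarded version has $S\le\Delta$, so $\PP(\Safe)\ge W_0(x_0)e^{-\Delta}=1-\rho$. For this version,
\[
R=\frac{\tE[Ne^{-S}]}{\tE e^{-S}}\le e^\Delta\,\tE N\le2\,\tE N.
\]
It coincides with the unguarded rule unless that rule has $S>\Delta$. This proves (c). \qed

\subsection{Proof of Theorem \ref{thm:mix}}
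We use the following concentration bound.

\begin{lemma}\label{lem:lag}
Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\F_i)$, with $\F_i$ trivial for $i\le0$. Suppose that each $Z_i$ lies in a fixed interval of length $B$, and that $\E[Z_i|\F_{i-2}]\le a_i$ for constants $a_i$. Then, for $s,y\ge0$,
\[
\E\, e^{s\sum_i(Z_i-a_i)}\le e^{s^2nB^2/4},\qquad
\PP\Bigl(\sum_i(Z_i-a_i)\ge y\Bigr)\le e^{-y^2/(nB^2)}.
\]
\end{lemma}

\begin{proof}
Apply Hoeffding's lemma conditionally, with parameter $2s$, along the odd indices and along the even indices. The Cauchy--Schwarz inequality combines the two bounds into the first claim. Markov's inequality with $s=2y/(nB^2)$ gives the second.
\end{proof}

Soundness follows from Lemma \ref{lem:basic}(c). We may assume $Q\le H$, since otherwise $R\le H<Q$ proves the bound. Fix a $K$-repairable Markov controller. Let $n=\lfloor H/\ell\rfloor$, and let $\F_i$ be the history up to the end of block $i$. Iterating the mixing condition $\lceil\log_2H\rceil$ times gives the following property.

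\smallskip
\noindent(F) \emph{If two runs of the conditioned plant follow the same Markov controller from time $t$ on, then their laws from time $t+\ell/2$ on are within distance $1/H$.}
\smallskip

Every value of $b$ other than the initial one belongs to
\[
\mathcal{T}=\{2^j\Delta/H:\ j\ge1,\ 2^j\Delta/H\le16\Delta/Q\},
\]
and $|\mathcal{T}|\le\log_2H$. Fix $\beta\in\mathcal{T}$. For any run put
\[
G_i=\sum_{t\in\text{block }i}\min\{c_t(x_t,v_t),\beta\}\in[0,\ell\beta].
\]
Let $g_i$ be the mean of $G_i$ in the free run, and let $m=\sum_ig_i$.

Given a supervised run and a time $t$, the \emph{copy from $t$} is an unsupervised continuation from $x_t$. We couple it to the run so that their states and proposals agree up to and including the first rejected proposal. If $t$ precedes block $i$ by at least $\ell/2$ steps, then by (F) the conditional mean of $G_i$ in the copy is within $\ell\beta/H$ of $g_i$. For $i=1$ we use the copy from time $0$, which is the free run.

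\smallskip
\emph{Step 1: repairability bounds $m$.} Consider the run under a Supervisor that repairs the controller. Put $Z_i'=G_i$ if there is no rejection in blocks $i-1$ and $i$, and $Z_i'=\ell\beta$ otherwise. Then $Z_i'$ is at least the value of $G_i$ in the copy from the start of block $i-1$. Hence $\tE[Z_i'|\F_{i-2}]\ge g_i-\ell\beta/H$. Also $\sum_iZ_i'\le S+2\ell\beta N$. Lemma \ref{lem:basic}(b), and Lemma \ref{lem:lag} applied to $-Z_i'$ with $s=1$, give
\[
e^{-\Delta-2\ell\beta K}\le\tE\, e^{-\sum_iZ_i'}\le e^{-m+\beta+\ell H\beta^2/4}.
\]
Since $\beta\le12/Q$, $Q\ge32\Lambda$ and $\ell H\le\Lambda^2$, we have $\ell H\beta/4\le\Lambda/10$. Thus
\begin{equation}\label{eq:m}
m\le\Delta+\beta\,(2\ell K+1+\Lambda/10).
\end{equation}

\emph{Step 2: charges.} From now on consider the unguarded probation rule. Let $b_i$ be the threshold in block $i$. Define the charge
\[
Z_i=b_i\,\one\{\text{alarm in block }i\}
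+(\text{cost accepted in block }i)\,\one\{\text{block }i\text{ is trusted}\},
\]
with $Z_i=0$ after halting. Put $Z_i^\beta=Z_i\one\{b_i\le\beta\}$, which lies in $[0,\ell\beta]$. We claim that
\begin{equation}\label{eq:charge}
\tE[Z_i^\beta\mid\F_{i-2}]\le g_i+\ell\beta/H.
\end{equation}
In a trusted block, $Z_i^\beta$ is at most the sum of $\min\{c_t(x_t,v_t),\beta\}$ up to and including the first rejected proposal. This proves the claim for $i=1$. For $i\ge2$, condition also on the mode of block $i-1$, and assume that the rule has not halted.

Suppose that block $i-1$ is a trusted or trial block. Then $Z_i=0$ unless block $i$ is trusted. If it is trusted, there was no rejection in the second half of block $i-1$. So $Z_i^\beta$ is at most the value of $G_i$ in the copy from the midpoint of block $i-1$, and \eqref{eq:charge} follows.

Suppose that block $i-1$ is a rest block. Then $b_i=b_{i-1}$ is known, and we may assume $b_i\le\beta$. The charge is zero unless block $i$ is a trial block, which has probability $1/(4\ell)$. Put $\theta=b_i/(4\ell)$. In a trial block the plant follows a Markov controller $\pi^\theta$: draw a proposal, and replace it by the advisor's input if it costs more than $\theta$.

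Compare this with the run that is free until the start of block $i$ and then follows $\pi^\theta$. That run has a replacement in block $i$ only if the free run has a cost above $\theta$ there. This event implies $G_i\ge\theta$, so its probability is at most $g_i/\theta$. By (F), the two runs have state laws within $1/H$ at the midpoint of the block. The probability of an alarm in the trial is therefore at most $g_i/\theta+1/H$. The conditional mean of $Z_i^\beta$ is at most
\[
\frac{b_i}{4\ell}\Bigl(\frac{g_i}{\theta}+\frac1H\Bigr)=g_i+\frac{\theta}{H}.
\]
This proves \eqref{eq:charge}.

Apply Lemma \ref{lem:lag} with $B=\ell\beta$ and $y=\sqrt2\,\Lambda\beta$, and use \eqref{eq:m} and $\Lambda\ge2$. With probability at least $1-H^{-2}$,
\begin{equation}\label{eq:sum}
\sum_iZ_i^\beta\le m+\beta+\sqrt2\,\Lambda\beta\le\Delta+\beta(2\ell K+4\Lambda)\le\Delta+Q\beta/8.
\end{equation}
With probability at least $1-1/H$, this holds for all $\beta\in\mathcal{T}$ simultaneously.

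\smallskip
\emph{Step 3: the budget is respected.} Assume that \eqref{eq:sum} holds for all $\beta\in\mathcal{T}$. If the threshold is never doubled, each accepted input costs at most $\Delta/H$. Then $S\le\Delta$ and the rule does not halt.

Otherwise let $\beta\in\mathcal{T}$ be the final threshold, so that $Z_i=Z_i^\beta$ for all $i$. Let $V$ be the sum of $b_i$ over the blocks with an alarm. There were $Q$ alarms at threshold $\beta/2$, so $V\ge Q\beta/2$. The cost accepted in trusted blocks equals $\sum_iZ_i-V$.

A trial block $i$ costs at most $b_i/4$. Assign to it the alarm that started the preceding rest period. Different trial blocks receive different alarms, and the threshold at the assigned alarm was at least $b_i/2$. So all trial blocks together cost at most $V/2$. Therefore
\[
0\le S\le\sum_iZ_i-V/2\le\Delta-Q\beta/8.
\]
It follows that $S\le\Delta$ and $\beta\le8\Delta/Q$. In particular the rule does not halt.

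\smallskip
\emph{Step 4: counting rejections.} There are at most $Q\log_2H$ alarms. Each is followed by a rest period of at most $4\ell$ blocks in expectation, and then by at most one trial block. Before halting, every rejection lies in a block with an alarm, a rest block, a trial block or the incomplete block. By Step 3,
\[
\tE N\le\ell(4\ell+2)\,Q\log_2H+\ell+1,\qquad \tP(S>\Delta)\le1/H.
\]
Since $\ell=O(\tau\ln H)$ and $Q=O(\tau(K+\sqrt H)\ln H)$, Lemma \ref{lem:basic}(c) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:reg}}
Fix a safe Markov controller $\pi$, and define
\begin{align*}
h_t(x)&=\int\bigl(1-e^{-c_t(x,v)}\bigr)\,\pi_t(dv|x),\\
D_t(dy|x)&=\int e^{-c_t(x,v)}\bigl(\tT_t(dy|x,v)-\alpha\nu_t(dy)\bigr)\,\pi_t(dv|x).
\end{align*}
The kernel $D_t$ is nonnegative. In the free run put $F_t=\tE e^{-S_t}$ and $\zeta_t(B)=\tE[e^{-S_t}\one\{x_t\in B\}]$. Then $F_t$ is nonincreasing, $F_H\ge e^{-\Delta}$, and
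\[
\zeta_{t+1}=\zeta_tD_t+\alpha F_{t+1}\nu_t,\qquad \int h_t\,d\zeta_t=F_t-F_{t+1}.
\]
With $\delta_t=1-F_{t+1}/F_t$, we have $\sum_t\delta_t\le-\ln F_H\le\Delta$.

Under the unguarded renewal rule put $M_t=\tE e^{sS_t}$ and
\[
\xi_t(B)=\tE\bigl[e^{sS_t}\one\{x_t\in B,\ \text{the mode is on at time }t\}\bigr].
\]
A proposal of cost $z$ is accepted with probability $e^{-(s+1)z}$, and then multiplies the weight $e^{sS_t}$ by $e^{sz}$. Moreover $e^{-z}-e^{-(s+1)z}\le sze^{-z}\le s(1-e^{-z})$. Hence
\[
\xi_{t+1}=\xi_tD_t+(1-p)\alpha M_{t+1}\nu_t,\qquad 0\le M_{t+1}-M_t\le s\int h_t\,d\xi_t.
\]
We have $\xi_0=(1-p)\zeta_0$, and $M_t/F_t$ is nondecreasing. Induction gives
\[
\xi_t\le(1-p)\frac{M_t}{F_t}\,\zeta_t.
\]
So $M_{t+1}\le M_t(1+s(1-p)\delta_t)$ and $M_H\le e^{s(1-p)\Delta}$. By Markov's inequality,
\[
\tP(S>\Delta)\le e^{-sp\Delta}=1/n.
\]

Let $\xi_t'$ be defined like $\xi_t$, without the weight. Then $\xi_{t+1}'\le\xi_t'D_t+\alpha\nu_t$, and induction gives $\xi_t'\le\zeta_t/F_t$. Since $1-e^{-(s+1)z}\le(s+1)(1-e^{-z})$, the expected number of rejections in the on mode is at most $(s+1)\sum_t\delta_t\le(s+1)\Delta$. Each starts a stretch of rejections that ends at the next renewal and has mean length at most $1/\alpha$. The coins that set the mode to off account for $pH$ further rejections in expectation. By Lemma \ref{lem:basic}(c),
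\[
R\le2\Bigl(\frac{(s+1)\Delta}{\alpha}+pH+\frac Hn\Bigr)
=\frac2\alpha\bigl(2\sqrt{n\ln n}+\Delta+1\bigr)\le\frac{6\sqrt{n\ln n}}{\alpha}.
\]
The last step uses $1+\ln2\le\sqrt{3\ln3}$. \qed

\subsection{Proof of Theorem \ref{thm:cover}}
Put $\eps=(\ln H)^{-1/11}$ and
\[
M=\lceil\eps^{-2.1}\rceil,\qquad B=\lceil\eps^{-4.2}\rceil,\qquad J=\lceil\eps^{-10.2}\rceil.
\]
Throughout, $H$ is large in terms of $\tau$ and $\kappa$. In particular $\tau B^J\le\sqrt H$. Let $H_1$ be the largest multiple of $\tau B^J$ not exceeding $H$. For $j\in\overline{0,J}$, partition the first $H_1$ steps into \emph{level-$j$ intervals} of length $\tau B^j$. Define the \emph{rate} of an interval $I$ by
\[
a(I)=1+\frac{H_1}{\Delta|I|}\sum_{t\in I}c_t(x_t,v_t).
\]

\emph{The rule.} Reject from time $H_1$ on. Draw $j$ uniformly from $\overline{0,J-1}$. Call the level-$j$ intervals \emph{blocks} and the level-$(j+1)$ intervals \emph{windows}. The number $n$ of windows is at least $\sqrt H-1$. Skip each window independently with probability $10\eps$, rejecting throughout it.

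In every other window, start with $\theta=1$ and repeat the following \emph{cycle} until the window ends. Reject for one block. Then accept as long as the cost accepted in the current block $I$ stays at most $(\theta-1)\Delta|I|/H_1$. At the first proposal that would violate this, reject it and the rest of the block, and end the cycle. After every $M$ completed cycles, multiply $\theta$ by $1+\eps$. If $\theta>1/\eps$, abandon the window and reject until it ends.

\smallskip
\emph{Step 1: most windows contain a steady cheap trajectory.} Fix a safe Markov controller. In its free run let $\Gamma=\{S\le(1+\eps)\Delta\}$. Markov's inequality for $1-e^{-S}$ gives
\[
\tP(\Gamma)\ge1-\frac{1-e^{-\Delta}}{1-e^{-(1+\eps)\Delta}}\ge\frac{\eps\, e^{-(1+\eps)\Delta}}{1+\eps}\ge\frac\eps8.
\]
Draw a free run conditioned on $\Gamma$ and an independent uniform time in $\overline{0,H_1-1}$. Let $a_k\ge1$ be the rate of the level-$k$ interval containing that time. Then $\E a_k\le2+\eps$. Given the run and the level-$(k+1)$ interval, the mean of $a_k$ is $a_{k+1}$. Therefore
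\[
\E\sqrt{a_{k+1}}-\E\sqrt{a_k}
=\E\frac{(\sqrt{a_k}-\sqrt{a_{k+1}})^2}{2\sqrt{a_{k+1}}}
\ge\frac{\eps^2}{12}\,\PP\bigl(a_k>(1+\eps)a_{k+1}\bigr).
\]
The left sides sum over $k$ to at most $1$.

Say that a run is \emph{irregular} in a window $w$ if some block of $w$ has rate above $(1+\eps)a(w)$. Averaged over $j$ and $w$, this has probability at most $12B/(\eps^2J)=O(\eps^4)$ given $\Gamma$. Call $w$ \emph{good} if the probability of irregularity in $w$, given $\Gamma$, is at most $\eps/4$. The expected fraction of windows that are not good is $O(\eps^3)$.

Let $m_w=\tE[a(w)\mid\Gamma]$ in the free run. For each $j$, the average of $m_w$ over the windows is at most $2+\eps$. Given $\Gamma$, the event $a(w)\le(1+\eps)m_w$ has probability at least $\eps/2$. So in a good window, with unconditional probability at least $\eps^2/32$, every block of the free run has rate at most $(1+\eps)^2m_w$.

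\smallskip
\emph{Step 2: the rule finds such a trajectory.} After the first block of a cycle, the conditional law of the state is at least $\kappa$ times its law in the free run. This follows from covering, since the latter law is a mixture of kernels $\tT_t(\cdot|y,u)$. In a good window, a cycle with $\theta\ge(1+\eps)^2m_w$ therefore lasts to the end of the window with conditional probability at least $\kappa\eps^2/32$.

Call a window \emph{exceptional} if $\theta$ exceeds $(1+\eps)^3m_w$ in it. This requires $M$ completed cycles with $\theta\ge(1+\eps)^2m_w$. For a good window it has probability at most $e^{-\kappa\eps^2M/32}\le\eps^3$. Hence the expected fraction of exceptional windows is $O(\eps^3)$.

\smallskip
\emph{Step 3: cost and rejections.} Every window costs at most $\Delta/(\eps n)$. With probability $1-O(\eps)$, at most a fraction $\eps^2$ of the windows are exceptional, and these cost at most $\eps\Delta$ in total. Any other window costs at most $\Delta y_w/n$, where
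\[
y_w=\min\{(1+\eps)^3m_w,\,1/\eps\}-1.
\]
The average of the $y_w$ is at most $1+8\eps$. Given $j$, the sum of $y_w/n$ over the windows that are not skipped has mean at most $1-2\eps$ and variance at most $1/(\eps^2n)$. By Chebyshev's inequality it is at most $1-\eps$ with probability $1-O(\eps)$. Thus $\tP(S>\Delta)=O(\eps)$.

An abandoned window is exceptional or has $(1+\eps)^3m_w>1/\eps$. So the expected fraction of skipped or abandoned windows is $O(\eps)$. In any other window, $\theta$ takes at most $\eps^{-1.1}$ values. At most $2M\eps^{-1.1}=O(\eps B)$ of its $B$ blocks then contain a rejection. Hence $\tE N=O(\eps H)$, and Lemma \ref{lem:basic}(c) completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:gauss}}
Put $\bar y=(M+\sqrt d)/(1-\gamma)$ and $r=\lceil\ln r_0/\ln(1/\gamma)\rceil$. Start the original plant at any safe state, with arbitrary inputs, and count time from that start. Up to the first exit from $\A$,
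\[
|x_j|\le\gamma^jr_0+Y_j,\qquad Y_j=\sum_{i<j}\gamma^{j-1-i}(M+|w_i|),\qquad \E Y_j\le\bar y.
\]
The probability that $Y_j>(1-\gamma)r_0$ for some $j\in\overline{1,r}$ is at most $r\bar y/((1-\gamma)r_0)$, which is at most $1/4$ for large $r_0$. Also $Y_r\le2\bar y$ with probability at least $1/2$. So, with probability at least $1/4$, the plant has not failed and lies in $B=\{|x|\le1+2\bar y\}$ after $r$ steps.

Let $P_0$ be the Gaussian law of the first transition from $x_0$ under the advisor. Let $E$ be the ball around its mean with $P_0(E)=3/4$. The means $f(x,u)$ are bounded for $x\in B$. Hence there is $c_0=c_0(d,\gamma,M)>0$ such that $T(\cdot|x,u)\ge\nu:=c_0P_0(\cdot\cap E\cap\A)$ for all $x\in B$ and $u$. Moreover
\[
\int W_1\,d\nu\ge c_0\bigl(W_0(x_0)-1/4\bigr)\ge c_0/4.
\]

By iterating \eqref{eq:doob}, the conditioned law of $x_{t+r+1}$ from any $x\in\A_t$ is at least the original law multiplied by $W_{t+r+1}\ge W_1$. It therefore dominates the measure $\frac14W_1\,d\nu$, which does not depend on $x$ and has mass at least $c_0/16$. Distances contract by the factor $1-c_0/16$ every $r+1$ steps, so $\tau=(r+1)\lceil16/c_0\rceil$ works. \qed

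\subsection{A Common Step for the Lower Bounds}
In all remaining plants, an input has a component $u\in[0,1]$ and the plant fails with probability $1-e^{-u}$. Otherwise it makes a safe move that we specify. The advisor uses $u=0$. So $W_t=1$ on $\A$, the cost of an input is $u$, and the conditioned plant makes the specified moves.

Let $S^\circ$ be the total cost of the proposals, so that $S^\circ-S$ is the rejected cost. Apply Lemma \ref{lem:basic}(b) with $Y=S^\circ-S$, and use $\PP(\Safe)\ge1/2$. For a sound Supervisor, any controller and any $g\ge0$,
\begin{equation}\label{eq:low}
\tE e^{-S^\circ}\le e^{-\Delta-g}\quad\Longrightarrow\quad\E[(S^\circ-S)\one_{\Safe}]\ge g/2.
\end{equation}
We bound $R$ from below by $\E[N\one_{\Safe}]$. The latter quantity is linear under a random choice of the controller.

\subsection{Proof of Theorem \ref{thm:lowreg}}
The safe states are $x_0$ and the pairs $(z,a)\in[0,1)\times\{0,1,\dots\}$. From $x_0$ the plant moves to $(z',0)$ with $z'$ uniform. From $(z,a)$ it makes the same move with probability $\alpha$, and otherwise moves to $(z,a+1)$. This plant is $\alpha$-regenerative.

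Let $D=\lfloor1/\alpha\rfloor$ and $n=\lfloor H/(2D)\rfloor$, so that $n$ is of order $\alpha H$. Phase 1 consists of time $0$ and $n$ consecutive blocks of length $D$, with starting times $t_j$. Phase 2 consists of the remaining $H'\ge H/3$ steps.

A time $t$ in block $j$ is \emph{eligible} if $a_t\ge t-t_j$, that is, if $z$ has not been redrawn since $t_j$. Under $\tP$, the numbers of eligible times in the blocks are independent. Their common mean is $\lambda=\sum_{i<D}(1-\alpha)^i\ge D/2$, and $\lambda n\ge H/8$. The number for block $j$ is independent of $z_{t_j}$, which is uniform. Put $c_1=2\Delta/(\lambda n)$.

For $\eta\in[0,1)$ and $k\in[0,1)^n$, consider the following deterministic Markov controller. At an eligible time in block $j$ it proposes
\[
c_1\,\one\{(z_t+k_j)\bmod1<(1-\eta)/2\}.
\]
It proposes $0$ at the other times of phase 1, and $\eta\Delta/H'$ throughout phase 2. Its free run has mean cost $(1-\eta)\Delta+\eta\Delta=\Delta$, so it is safe.

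If $k$ is uniform, the indicators of the blocks are independent of the state process. They have the law $P_\eta$ of $n$ independent bits with mean $(1-\eta)/2$. So averaging over $k$ amounts to drawing $\omega\sim P_\eta$ and running the controller $\pi_{\omega,\eta}$ in which the $j$-th indicator is replaced by $\omega_j$.

Now fix $\eta=\sqrt{(\ln n)/(8n)}$, and let $\sum_j\omega_j\ge n/2$. Each block costs at most $c_1D\le4\Delta/n$. For $\pi_{\omega,\eta}$ and large $n$, Hoeffding's lemma gives
\[
\tE e^{-S^\circ}\le e^{-(1+\eta)\Delta+2\Delta^2/n}\le e^{-\Delta-\eta\Delta/2}.
\]
Let $N_i$ count the rejections in phase $i$, and put $r_i(\omega)=\E[N_i\one_{\Safe}]$ under $\pi_{\omega,\eta}$. By \eqref{eq:low},
\[
c_1r_1(\omega)+\frac{\eta\Delta}{H'}\,r_2(\omega)\ge\frac{\eta\Delta}4.
\]
Thus $\omega$ lies in $\Omega_1=\{r_1\ge\eta H/128\}$ or in $\Omega_2=\{r_2\ge H/24\}$. Since $P_0(\sum_j\omega_j\ge n/2)\ge1/2$, one of these sets has $P_0$-probability at least $1/4$.

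Suppose that $P_0(\Omega_1)\ge1/4$. The controllers $\pi_{\omega,0}$ and $\pi_{\omega,\eta}$ agree in phase 1, and under $\pi_{\omega,0}$ no failure can occur in phase 2. So $\E[N\one_{\Safe}]\ge r_1(\omega)$ under $\pi_{\omega,0}$. By averaging, some safe controller has $R\ge\eta H/512$.

Suppose that $P_0(\Omega_2)\ge1/4$. The second moment of $dP_0/dP_\eta$ under $P_\eta$ is
\[
(1-\eta^2)^{-n}\le e^{2n\eta^2}=n^{1/4}.
\]
By the Cauchy--Schwarz inequality, $P_\eta(\Omega_2)\ge n^{-1/4}/16\ge\eta/16$. By averaging, some safe controller has $R\ge\eta H/384$.

In both cases the theorem follows, since $\eta H$ is of order $\sqrt{H\ln(\alpha H)/\alpha}$. \qed

\subsection{Proof of Theorem \ref{thm:lowcover}}
The safe states are $x_0$ and $1,\dots,8$. An input is a pair $(y,u)\in\overline{0,8}\times[0,1]$. From $x_0$ the plant moves to $1$ or $2$ with equal probabilities. From any other state it moves to $y$ if $y\ge1$, and to a uniform state in $\overline{1,8}$ if $y=0$. The advisor uses $(0,0)$. The plant is then $(2,1/8)$-covering.

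\smallskip
\emph{A random controller.} Choose $n=2^J$ with $H/4<n\le H/2$, and put
\[
\sigma=\frac1{20\sqrt{J+1}},\qquad\eps=\frac{\sigma}{4(J+1)}.
\]
For each dyadic interval $I\subseteq\overline{1,n}$, draw an independent $\xi_I$ with density proportional to $e^{-|\xi|/\sigma}$. Let $Y_t=\sum_{I\ni t}\xi_I$. Its variance is $1/200$, so $\PP(|Y_t|>1/2)\le1/50$.

Every interval $\overline{s,t}$ is a disjoint union of at most $2(J+1)$ dyadic intervals. Shifting the corresponding $\xi_I$ by $\eps$ changes their joint density by a factor of at most $e^{1/2}<2$. Hence the following holds.

\smallskip
\noindent(D) \emph{Shifting $Y_s,\dots,Y_t$ by $\eps$ changes the density of $(Y_1,\dots,Y_t)$ by a factor between $1/2$ and $2$.}
\smallskip

Let $p_1$ be the identity, and let $p_2,p_3,\dots$ be independent uniform permutations of $\overline{1,8}$. At time $t$, \emph{track} $i$ occupies the state $p_t(i)$. One track $i^*$ is \emph{cheap}. The controller proposes $(0,0)$ at time $0$. On track $i$ at time $t\ge1$, it proposes the target $y=p_{t+1}(i)$. For $t\le n$ the proposed cost is
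\[
\frac{\Delta}{4n}\Bigl(1+\psi\bigl(Y_t-\eps\one\{i=i^*\}\bigr)\Bigr),
\]
where $\psi$ clips its argument to $[-1,1]$.

Let $X\le\Delta/2$ be the sum of these costs along a track that is not cheap, and let $X-\gamma$ be their sum along the cheap track. With $\gamma_0=\eps\Delta/4$, we have $0\le\gamma\le\gamma_0$ and $\E\gamma\ge0.98\gamma_0$. After time $n$, the controller spreads the cost $\Delta-X+\gamma/2$ evenly over the remaining steps, on every track. Every proposed cost is at most $4\Delta/H$.

For fixed $\xi$, $(p_t)$ and $i^*$, this is a deterministic Markov controller. If $i^*\in\{1,2\}$, its free run costs $\Delta+\gamma/2$ or $\Delta-\gamma/2$ with equal probabilities, so it is safe.

\smallskip
\emph{The cheap track is hard to find.} Take $i^*=3$, with $\xi$ and $(p_t)$ random. Let $I_t$ be the track at time $t$, so that $I_1\ne3$. We claim that $\tP(I_t=3)\le1/4$ for every $t\le n$.

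Call a transition after time $0$ a \emph{jump} if the next state differs from the proposed target. Without a jump the track is unchanged. At a jump the new track is uniform among the seven others, because the permutation is fresh.

Condition on the states, targets and decisions up to time $t$, and on the values $O_s=Y_s-\eps\one\{I_s=3\}$ for $s\le t$. This record contains everything that the Supervisor has observed. The possible track sequences start at $x_1$ and change exactly at the jumps. The conditional probability of each is proportional to the density of $(Y_1,\dots,Y_t)$ at the point $(O_s+\eps\one\{I_s=3\})_{s\le t}$, since all other factors of the joint density are the same.

Take a possible sequence with $I_t=3$, and let its last jump arrive at time $s$. Replace the track on $\overline{s,t}$ by any of the six tracks other than $3$ and $I_{s-1}$. By (D), each of the six new sequences is at least half as likely as the original one. Different original sequences give different new sequences. So $\tP(I_t\ne3)\ge3\,\tP(I_t=3)$, which proves the claim.

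\smallskip
\emph{Conclusion.} Each of the first $n$ steps spent on the cheap track lowers $S^\circ$ by at most $\gamma_0/n$. For $i^*=3$ we therefore have
\[
\tE S^\circ\ge\Delta+0.49\gamma_0-0.25\gamma_0,\qquad|S^\circ-\Delta|\le\gamma_0/2.
\]
Hoeffding's lemma gives $\tE e^{-S^\circ}\le e^{-\Delta-\gamma_0/5}$. Since $S^\circ-S\le4\Delta N/H$, \eqref{eq:low} yields $\E[N\one_{\Safe}]\ge\eps H/160$.

Now let $i^*$ be uniform on $\{1,2\}$. With probability $1/2$ we have $x_1\ne i^*$. Given this event, the run has the same law as for $i^*=3$, as one sees by exchanging the names of tracks $i^*$ and $3$ from time $2$ on. Hence some safe controller has $R\ge\eps H/320$. Finally, $\eps$ is of order $(\ln H)^{-3/2}$. \qed

\subsection{Proof of Proposition \ref{prop:linear}}
(a) From $x_0$ the plant moves to $1$ or $2$ with equal probabilities and then stays there. Consider the controller that proposes $0$ at $x_0$ and $2\Delta/(H-1)$ at both other states. It has $S^\circ=2\Delta$, so \eqref{eq:low} gives $\E[N\one_{\Safe}]\ge(H-1)/4$. For some $i$, the runs with $x_1=i$ contribute at least half of this. The controller that proposes $2\Delta/(H-1)$ at state $i$ and $0$ elsewhere is safe, and it has the same contribution from those runs.

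(b) For the constant proposal $2\Delta/H$, \eqref{eq:low} gives $\E[N\one_{\Safe}]\ge H/4$. Let a controller toss a fair coin once and then propose either $2\Delta/H$ or $0$ forever. It is safe and has $R\ge H/8$.

(c) Both controllers below propose $\Delta/K$ in the first $K$ steps. The first proposes $0$ afterwards and is safe. The second proposes $\Delta/(H-K)$ afterwards. It is $K$-repairable, by rejecting its first $K$ inputs. For the second controller, let $r_1$ and $r_2$ be the contributions of the two periods to $\E[N\one_{\Safe}]$. By \eqref{eq:low},
\[
\frac{r_1}{K}+\frac{r_2}{H-K}\ge\frac12.
\]
So $r_2\ge H/8$ or $r_1\ge K/4$. In the latter case the first controller has $R\ge r_1$, because its run is the same in the first period and cannot fail later. \qed

\end{document}
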